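\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\At}{\tilde{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Va}{V^{\mathrm{app}}}
\newcommand{\Vl}{V^{\mathrm{lip}}}

\title{Almost sure convergence of trained invertible residual networks\\ for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
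Regularization theory asks for convergence at individual solutions, whereas training controls an average. For invertible residual networks (iResNets), the two have been connected by an assumption, the local approximation property. We derive pointwise convergence from the training itself. We consider exact minimizers of the expected loss over all single-block iResNets with Lipschitz bound $L<1$, for any bounded linear operator between separable Hilbert spaces and without source conditions.

For reconstruction training on noise-free data and every prior with a finite second moment, we prove a Doob-type maximal inequality with an absolute constant. It yields almost sure convergence to the conditional mean given exact data as $L\to1$, also with training noise that satisfies a summability condition. For approximation training we obtain the same almost sure limit for every prior with bounded support. For these priors, the local approximation property holds almost surely whenever the exact data determine the solution.

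In contrast, every compact injective operator on an infinite-dimensional space admits a boundedly supported prior whose posterior mean under a Gaussian likelihood, evaluated at exact data, fails to converge to almost every solution. We also show that the approximation-trained network, averaged with the operator and with a suitable $L$, is order optimal for small worst-case noise bounded in mean square.
\end{abstract}

\section{Introduction}

An ill-posed inverse problem can only be solved by a family of stable approximations. Such a family is called a regularization if, for a fixed solution $x^\dagger$ and vanishing noise of unspecified form, the reconstructions tend to $x^\dagger$ \cite{EHN}. Learned methods are produced by a different principle: they minimize an error averaged over a prior. A small average says little about a fixed $x^\dagger$, because the set on which the method fails may move whenever the method is retrained.

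Invertible residual networks (iResNets) \cite{Behrmann} are a natural setting for this problem, since a single parameter $L<1$ controls their stability. Arndt et al.\ \cite{A1} train an iResNet $\varphi_L$ to approximate the operator $A$ and reconstruct with $\varphi_L^{-1}$. They prove convergence at each $x^\dagger$ that has the \emph{local approximation property}
\begin{equation}\label{eq:lap}
 |\varphi_L(x^\dagger)-Ax^\dagger|=o(1-L)\qquad (L\to1).
\end{equation}
They analyze this property for particular diagonal architectures and test it numerically. The sequel \cite{A2} compares this \emph{approximation training} with \emph{reconstruction training}, which fits $\varphi_L^{-1}$ directly. It identifies the outcome of the latter as an $L^2$-projection of the conditional mean estimator. Convergence is left open in \cite[Remark~4.2]{A2}, where the passage from an $L^2$-projection to pointwise statements is named as a difficulty.

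We resolve this difficulty for exact minimizers of the expected losses over all single-block iResNets. The operator is any bounded linear map between separable Hilbert spaces, the prior has a finite second moment, and $m=\E(x\,|\,Ax)$ denotes the conditional mean given exact data.
\begin{enumerate}
\item The inverses $\psi_L$ obtained by reconstruction training on noise-free data satisfy
\[
 \Big(\E\sup_{L:\ 1-L^2\le(1-L_0^2)/2}|\psi_L(Ax)-m|^2\Big)^{1/2}\le 13\,\Big(\E|\psi_{L_0}(Ax)-m|^2\Big)^{1/2}
\]
(Theorem~\ref{thm:doob}). They converge to $m$ almost surely. So do sequences of networks trained at noise levels $\delta_n$ with $L_n\to1$ and $\sum_n\delta_n/(1-L_n)<\infty$ (Theorem~\ref{thm:rec}).
\item If the prior has bounded support, approximation training gives
\[
 \frac{\varphi_L(x)-Ax}{1-L}\to x-m\qquad\text{and}\qquad\varphi_L^{-1}(Ax)\to m
\]
almost surely (Theorem~\ref{thm:app}). In particular, \eqref{eq:lap} holds almost surely if $A$ is injective.
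\item The unconstrained conditional mean estimator has no such property. For every compact injective operator in infinite dimensions there is a boundedly supported prior for which the estimator for Gaussian noise, applied to exact data, fails to converge to $x^\dagger$ for almost every $x^\dagger$ (Theorem~\ref{thm:cm}).
\end{enumerate}
Convergence in mean square would give almost sure convergence only along a subsequence of parameters that depends on the prior. For approximation training and for noise-free reconstruction training, we obtain one null set for the whole limit $L\to1$. Hence every parameter choice with $L\to1$ and $\delta/(1-L)\to0$ is admissible, including choices that depend on the measurement.

The proofs interpret the Lagrange multipliers of the Lipschitz constraint as a reversible Markov chain on the prior. As a by-product, the averaged network $(\varphi_L+A)/2$ with a suitable $L$ is within a factor $4.2$ of the best possible reconstruction method, for small worst-case noise bounded in mean square (Theorem~\ref{thm:opt}).

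Section~\ref{sec:setting} writes both trainings as projection problems. Section~\ref{sec:doob} proves the maximal inequality. Sections~\ref{sec:app} and~\ref{sec:rec} treat approximation and reconstruction training, and Section~\ref{sec:disc} lists what remains open.

\subsection*{Related literature}

The closest works are \cite{A1,A2} and the extension \cite{AN} to deep networks and nonlinear operators, which again assumes \eqref{eq:lap}. Other convergence results for learned methods rely on a prescribed structure, such as null space networks \cite{SAH,HH} or linear spectral filters \cite{Kabri}; see \cite{MN} for a recent account of the field. Doob's theorem \cite{Doob} gives consistency of the posterior for almost every solution if the data follow the assumed noise model. At exact data, \cite[Lemma~4.3]{A2} treats finite-dimensional priors with a continuous, compactly supported density. In Hilbert spaces, local averages need not converge almost everywhere \cite{Preiss}, which also affects nearest neighbor methods \cite{CG}. Theorem~\ref{thm:cm} is an instance of this phenomenon.

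Almost everywhere convergence of best approximants is classical for scalar functions and nested classes with an order structure \cite{AA,LR}. Our classes are vector-valued and have no such structure. Least squares regression over vector-valued Lipschitz maps is studied algorithmically in \cite{Z}. We borrow the following ideas: the pathwise proof of Doob's inequality \cite{ABPST}, comparison by square functions and short variations \cite{Stein,JKRW}, resolvents of reversible Markov chains in Lipschitz extension problems \cite{Ball}, versions of Kirszbraun's theorem with additive errors in the spirit of \cite{Minty}, and the two-point lower bound of optimal recovery \cite{MR}.

\section{Problem setting and basic properties}\label{sec:setting}

We consider the problem $\At x=y$ and its normal equation $Ax=z$, where $A=\At^*\At$ and $z=\At^*y$. The following assumption holds throughout.

\begin{assumption}
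$X$ and $Y$ are real separable Hilbert spaces, $\At\colon X\to Y$ is linear with norm at most one, and the prior $\mu$ is a Borel probability measure on $X$ with a finite second moment.
\end{assumption}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ in $X$ and $Y$. For random elements we set $\|u\|^2=\E|u|^2$ and $(u,v)=\E\langle u,v\rangle$. A map $u$ on $X$ is identified with the random element $u(x)$, $x\sim\mu$. The difference of its values at two points is denoted by $\Delta u$. The conditional mean $m=m(x)=\E(x\,|\,Ax)$ satisfies $Am=Ax$, and hence $\At m=\At x$, almost surely.

An iResNet with bound $L\in(0,1)$ is a map $\varphi=\Id-f$ on $X$ with $\Lip(f)\le L$. It is bijective and satisfies
\begin{equation}\label{eq:mono}
 \langle\Delta\varphi,\Delta x\rangle\ge(1-L)|\Delta x|^2,\qquad \Lip(\varphi^{-1})\le\frac1{1-L}.
\end{equation}
Let $\Psi_L$ be the set of inverses of these maps. By \cite[Lemma~2.1 and Remark~2.3]{A2}, whose proofs do not use the dimension, $\psi\in\Psi_L$ holds if and only if $\Lip(\Id-(1-L^2)\psi)\le L$. This is equivalent to
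\begin{equation}\label{eq:psi}
 (1-L^2)|\Delta\psi|^2+|\Delta z|^2\le2\langle\Delta z,\Delta\psi\rangle .
\end{equation}
We denote by $\varphi_L$ any minimizer of $\|\varphi(x)-Ax\|$ among the iResNets with bound $L$. Independent centered noise in the targets only adds a constant to the squared loss \cite[Section~3]{A2}. We denote by $\psi_L$ any minimizer of $\|\psi(Ax)-x\|$ in $\Psi_L$.

Both problems, and an auxiliary third one, have the form
\begin{equation}\label{eq:V}
 V(K)=\min_{u\in\cU_K}\|u-x\|^2,\qquad K>1 .
\end{equation}
Here $\cU_K$ consists of the maps $u\colon X\to X$ that satisfy one of the following conditions for all pairs of points:
\begin{align}
 |(K-1)\Delta x-KA\Delta x+\Delta u|&\le(K-1)|\Delta x|,\tag{app}\\
 |\Delta u|^2&\le K\big(2\langle A\Delta x,\Delta u\rangle-|A\Delta x|^2\big),\tag{rec}\\
 |\Delta u|^2&\le K|\At\Delta x|^2.\tag{lip}
\end{align}
Case (app) is approximation training, with
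\begin{equation}\label{eq:phi}
 K=\frac1{1-L},\qquad \varphi=A+\frac1K(\Id-u).
\end{equation}
Case (rec) is reconstruction training, with $K=1/(1-L^2)$ and $u=\psi\circ A$. Case (lip) is regression of $x$ on $\At x$ by $\sqrt K$-Lipschitz maps.

In each case, the members of $\cU_K$ are $2K$-Lipschitz and the set of admissible pairs $(K,u)$ is convex. The classes increase with $K$. For (app), this follows from $\Lip(\Id-A)\le1$.

The Kirszbraun--Valentine theorem \cite{Val} states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Each of the three conditions is a Lipschitz bound for an affine transform of $u$, as a function of $x$, $Ax$, or $\At x$. Thus a map that satisfies the condition on a subset of $X$ extends to a member of $\cU_K$.

\begin{lemma}\label{lem:basic}
In each case, \eqref{eq:V} has a minimizer $u_K$. It is unique on $\supp(\mu)$, and
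\begin{equation}\label{eq:proj}
 \|v-u_K\|^2\le\|v-x\|^2-V(K)\qquad\text{for all }v\in\cU_K .
\end{equation}
If $\|x_n-x\|\to0$ and $V_n$, $u_{n,K}$ belong to the law of $x_n$, then $V_n(K)\to V(K)$ and $\|u_{n,K}(x_n)-u_K(x)\|\to0$.
\end{lemma}

\begin{proof}
An $L^2$-limit of members of $\cU_K$ satisfies the constraint on a set of full measure, so it extends to a member of $\cU_K$. Hence $\cU_K$ is closed and convex in $L^2(\mu;X)$. It is nonempty because it contains $A$. The projection theorem and continuity give the first assertions.

For all $v\in\cU_K$, the numbers $\|v(x_n)-x_n\|$ and $\|v(x)-x\|$ differ by at most $(2K+1)\|x_n-x\|$. Therefore $V_n(K)\to V(K)$, and $(u_{n,K})$ is a minimizing sequence for \eqref{eq:V}. Now apply \eqref{eq:proj} and the Lipschitz bound.
\end{proof}

The next lemma reduces the continuous parameter to a geometric sequence.

\begin{lemma}\label{lem:path}
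In each case, $V$ is convex and nonincreasing, and $K\mapsto u_K(x)$ is continuous for every $x\in\supp(\mu)$. Let $b\ge0$ be the negative right derivative of $V$. Then, for $K>2$,
\begin{equation}\label{eq:short}
 \Big\|\sup_{K\le K'\le2K}|u_{K'}-u_K|\Big\|^2\le Kb(K)\le2\big(V(K/2)-V(K)\big).
\end{equation}
\end{lemma}

\begin{proof}
The properties of $V$ follow from those of the classes, and they imply the second inequality. For $s<t$, we have $(u_s+u_t)/2\in\cU_{(s+t)/2}$. The parallelogram law and convexity give
\[
 \|u_s-u_t\|^2\le2V(s)+2V(t)-4V\Big(\frac{s+t}2\Big)\le(t-s)\big(b(s)-b(t)\big).
\]
Thus $K\mapsto u_K$ is continuous in $L^2$. By the locally uniform Lipschitz bound, it is also continuous at each point of the support. For any partition $(t_i)$ of $[K,2K]$, the Cauchy--Schwarz inequality yields
\[
 \big\|\max_i|u_{t_i}-u_K|\big\|\le\sum_i\|u_{t_{i+1}}-u_{t_i}\|\le\sqrt{Kb(K)} .
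\]
Refining the partition proves \eqref{eq:short}.
\end{proof}

The random element $x$ is an $L^2$-limit of finitely valued ones, whose values can be taken in any prescribed set of full measure. By Lemma~\ref{lem:basic}, it therefore suffices to prove our estimates for finitely supported priors.

For a prior with finite support $\{x_1,\dots,x_n\}$, a \emph{Laplacian} is the self-adjoint operator $\cL$ on $L^2(\mu)$ given by
\[
 (u,\cL v)=\cE(u,v)=\sum_{i<j}w_{ij}\langle u_i-u_j,v_i-v_j\rangle,\qquad w_{ij}\ge0,
\]
where $u_i=u(x_i)$. We write $\cE(u)=\cE(u,u)$. A Laplacian acts componentwise on vector-valued functions, so it commutes with $A$ and $\At$. We use two standard facts. First, $(I+\cL)^{-1}$ and $e^{-t\cL}$, $t\ge0$, are self-adjoint Markov operators. Second, if $Q$ is a self-adjoint Markov operator, then $I-Q$ is a Laplacian and
\begin{equation}\label{eq:markov}
 (u,(I-Q)v)=\tfrac12\,\E\langle u(x)-u(x'),v(x)-v(x')\rangle .
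\end{equation}
Here $x\sim\mu$ and $x'\sim Q(x,\cdot)$, so that $x'$ also has law $\mu$.

\section{A maximal inequality}\label{sec:doob}

A conditional expectation leaves a residual that is orthogonal to all functions of the past. Our projections are not conditional expectations. However, their residuals are almost orthogonal to Lipschitz functions of the earlier projections, and the defects are bounded by the decrease of the training loss.

\begin{theorem}\label{thm:doob}
In the cases \textup{(rec)} and \textup{(lip)}, for every $K_0>1$,
\[
 \Big\|\sup_{K\ge2K_0}|u_K-m|\Big\|\le13\,\|u_{K_0}-m\| .
\]
\end{theorem}

\begin{proof}
In both cases $u(x)=u(m)$ and $\|u-x\|^2=\|u-m\|^2+\|x-m\|^2$ for $u\in\cU_K$. We may thus replace $\mu$ by the law of $m$. Then $m=x$, and $A$ is injective on a set of full measure.

Put $K_k=2^kK_0$, $u^k=u_{K_k}$, $V_k=V(K_k)$, and $a_k=V_{k-1}-V_k$, so that $\sum_{k\ge1}a_k\le V_0$. Let $M_k=\max_{j\le k}|u^j-u^0|$. We claim that
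\begin{equation}\label{eq:claim}
 \|M_N\|\le10.3\sqrt{V_0}\qquad\text{for all }N .
\end{equation}
Summing \eqref{eq:short} over $K=K_k$, $k\ge1$, then proves the theorem, since $1+10.3+\sqrt2<13$. By Lemma~\ref{lem:basic}, we may assume for \eqref{eq:claim} that $\mu$ has finite support and that $A$ is injective on it. Write $z=Ax$.

\emph{Step 1: energies of the earlier solutions.} Fix $k\ge1$ and write $K=K_k$, $u=u^k$. The constraints have the form $|\Delta v|^2\le K\ell_{ij}(v)$ with affine functions $\ell_{ij}$. They hold strictly for $v=z$ in case (rec) and for $v=0$ in case (lip). Hence there are Lagrange multipliers $w_{ij}\ge0$, which define a Laplacian $\cL$ with form $\cE_k$. The Lagrangian is quadratic and attains its minimum $V_k$ at $u$. Thus, for all $v$,
\[
 \|v-x\|^2+\cE_k(v)-K\sum_{i<j}w_{ij}\ell_{ij}(v)=V_k+\|v-u\|^2+\cE_k(v-u).
\]
Inserting $v=u^j$ with $j<k$ and using its constraints, we obtain
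\[
 (2^{k-j}-1)\,\cE_k(u^j)+\cE_k(u^j-u^k)\le V_j-V_k .
\]
With the choice $j=k-1$ for the second estimate, this gives
\begin{equation}\label{eq:energies}
 \cE_k(u^j)\le2^{j-k+1}(V_j-V_k)\quad(j<k),\qquad \cE_k(u^k)\le2a_k .
\end{equation}
We have $V_j-V_k=\sum_{j<i\le k}a_i$. For fixed $i$, the sum of $2^{j-k}$ over all $j<i\le k$ is at most $2$. Therefore
\begin{equation}\label{eq:sumenergy}
 \sum_{k\ge1}\sum_{j\le k}\cE_k(u^j)\le6V_0 .
\end{equation}

\emph{Step 2: almost orthogonality.} We show that, for every function $\Theta$,
\begin{equation}\label{eq:orth}
 |(x-u^k,\Theta)|\le\sqrt{2a_k}\,\Big(2\sqrt{\cE_k(\Theta)}+\|\Theta\|\Big).
\end{equation}
In case (lip), stationarity reads $x-u=\cL u$, and \eqref{eq:orth} follows from \eqref{eq:energies}.

In case (rec), it reads $x-u=\cL(u-Kz)$. With $P=(I+\cL)^{-1}$ and $e=K(I-P)z$, this means
\[
 u=Px+e,\qquad x-u=\cL(u-e)-e .
\]
Since $(I+\cL)e=K\cL z$, the number $D=\|e\|^2+\cE_k(e)$ equals $K\cE_k(z,e)$. We use complementary slackness and the decompositions $u=Px+e$ and $z=Pz+e/K$. Because $\cL P=I-P$, we get
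\[
 \cE_k(u)=2K\cE_k(z,u)-K\cE_k(z)=\Big(2-\frac1K\Big)D+K\big(z,(I-P)(2x-z)\big).
\]
The last term is nonnegative by \eqref{eq:markov}, because $\langle\Delta z,\Delta x\rangle\ge|\Delta z|^2$. Hence $D\le\cE_k(u)\le2a_k$. It follows that $\|e\|\le\sqrt{2a_k}$ and $\sqrt{\cE_k(u-e)}\le2\sqrt{2a_k}$, which proves \eqref{eq:orth}.

\emph{Step 3: the running maximum.} Let $\Pi_t$ be the projection onto the closed ball of radius $t$ around zero. Set
\[
 v^k=u^k-u^0,\qquad\Theta_k=v^k-\Pi_{M_{k-1}}(v^k).
\]
Pointwise we have $|\Theta_k|=M_k-M_{k-1}$ and
\[
 \langle v^k,\Theta_k\rangle=M_k(M_k-M_{k-1})\ge\tfrac12(M_k^2-M_{k-1}^2).
\]
Moreover, $|\Delta\Theta_k|\le|\Delta v^k|+|\Delta M_{k-1}|\le4\max_{j\le k}|\Delta u^j|$. Thus \eqref{eq:sumenergy} gives $\sum_k\cE_k(\Theta_k)\le96V_0$. We also have $\sum_{k\le N}\|\Theta_k\|^2\le\|M_N\|^2$. By \eqref{eq:orth} and the Cauchy--Schwarz inequality,
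\[
 \tfrac12\|M_N\|^2\le\sum_{k=1}^N(x-u^0,\Theta_k)+\sum_{k=1}^N(u^k-x,\Theta_k)
 \le(1+\sqrt2)\sqrt{V_0}\,\|M_N\|+16\sqrt3\,V_0 .
\]
Solving this quadratic inequality yields \eqref{eq:claim}.
\end{proof}

\section{Approximation training}\label{sec:app}

In this section, $r_K$ and $\Va$ denote the minimizer and the value in case (app), while $s_K$ and $\Vl$ denote those in case (lip). By \eqref{eq:phi},
\begin{equation}\label{eq:res}
 \frac{\varphi_L(x)-Ax}{1-L}=x-r_K(x).
\end{equation}
Testing the constraint against $\Delta x$ gives the one-sided bound
\begin{equation}\label{eq:onesided}
 \langle\Delta r_K,\Delta x\rangle\le K|\At\Delta x|^2 .
\end{equation}
The map $r_K$ need not be a function of the data, so Theorem~\ref{thm:doob} does not apply to it. We will instead compare it with $s_K$.

\subsection*{Structure of the trained network}

Let $\mu$ be finitely supported, and let $G$ be a Laplacian with eigenvalues $\lambda_\nu$. Expand $x$ in an orthonormal basis of scalar eigenfunctions of $G$, with coefficients $\xi_\nu\in X$. For a function $H$ of the variable $\lambda$, we write
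\[
 [H]=\sum_\nu H(\lambda_\nu)|\xi_\nu|^2,\qquad [H]_A=\sum_\nu H(\lambda_\nu)|\At\xi_\nu|^2 .
\]

\begin{lemma}\label{lem:structure}
Let $\mu$ be finitely supported and $K>2$. There is a Laplacian $G$ with eigenvalues in $[0,K)$ such that $r_K=(I-G)x+AGx$. With $a=K[\lambda]_A$, it satisfies
\begin{align}
 &0\le K[\lambda(1-\lambda/K)]_A\le2[\lambda(1-\lambda)],\label{eq:s1}\\
 &a\le4\big(\Va(K/2)-\Va(K)\big),\label{eq:s2}\\
 &[\dist(\lambda,\{0,1\})^2]\le6a,\qquad\|AGx\|^2\le a.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Put $B=\Id-A$, $r=r_K$, and $F=(K-1)x-KAx+r$. Then $x-r=KBx-F$, and $F$ minimizes $\|KBx-F\|^2$ subject to $|\Delta F|^2\le(K-1)^2|\Delta x|^2$. Constants are strictly feasible. Hence there is a Laplacian $\cL$, with weights supported on the active pairs, such that $KBx-F=\cL F$. Set $P=(I+\cL)^{-1}$ and $G=K(I-P)$. Then $F=KPBx$ and $x-r=BGx$, which is the asserted formula. The eigenvalues of $P$ and $\cL$ are $p=1-\lambda/K\in(0,1]$ and $\lambda/(Kp)$.

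Complementary slackness gives $\cE(F)=(K-1)^2\cE(x)$. With $L=1-1/K$, this reads
\[
 \sum_\nu\frac{\lambda_\nu}{p_\nu}\big(p_\nu^2|B\xi_\nu|^2-L^2|\xi_\nu|^2\big)=0 .
\]
Now \eqref{eq:s1} follows from $|B\xi|^2\le|\xi|^2-|\At\xi|^2$ and $(p^2-L^2)/p\le2(p-L)=2(1-\lambda)/K$.

Next, let $F'=(K-1)x-KAx+r_{K/2}$. This is the sum of $(K/2)Bx$ and a $(K/2-1)$-Lipschitz map. Since $|B\xi|\le|\xi|-|\At\xi|^2/(2|\xi|)$, we have
\[
 |\Delta F'|\le(K-1)|\Delta x|-\frac{K|\At\Delta x|^2}{4|\Delta x|}.
\]
On active pairs $|\Delta F|=(K-1)|\Delta x|$, and therefore
\[
 \Va(K/2)-\Va(K)\ge2(x-r,r-r_{K/2})=2\cE(F,F-F')\ge\frac{K(K-1)}2\,\cE(\At x).
\]
Together with $\cE(\At x)\ge a/K^2$, this proves \eqref{eq:s2}.

For every $H\ge0$, the formula for $r$ gives
\begin{equation}\label{eq:rH}
 (r,H(G)x)=[H(1-\lambda)]+[H\lambda]_A\ge[H(1-\lambda)],
\end{equation}
where $H(1-\lambda)$ and $H\lambda$ are products. Take $H=\lambda/(1+\lambda)$. Then $H(G)=I-(I+G)^{-1}$ is a Laplacian, so \eqref{eq:onesided} bounds the left side of \eqref{eq:rH} by $K[H]_A\le a$. Using \eqref{eq:s1}, we obtain
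\[
 \Big[\frac{\lambda(1-\lambda)^2}{1+\lambda}\Big]=2\Big[\frac{\lambda(1-\lambda)}{1+\lambda}\Big]-[\lambda(1-\lambda)]\le2a .
\]
Distinguishing $\lambda\le1/2$ and $\lambda\ge1/2$ shows that $\dist(\lambda,\{0,1\})^2\le3\lambda(1-\lambda)^2/(1+\lambda)$. Finally, $\|AGx\|^2\le[\lambda^2]_A\le a$.
\end{proof}

Thus, whenever the loss decreases little between $K/2$ and $K$, the operator $G$ acts on $x$ almost like a projection. A first consequence is a bound for the loss itself. By a \emph{coupling} we mean a pair $(x,x')$ in which both components have law $\mu$.

\begin{lemma}\label{lem:loss}
For every prior and every $K>2$,
\[
 \Va(K)\le\tfrac12\sup_{\text{\rm couplings}}\big(3\|x-x'\|^2-K\|\At(x-x')\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be finitely supported and $H=\lambda/(1+\lambda)$. By \eqref{eq:s1},
\[
 K[H]_A=K[H\cdot(1-\lambda/K)]_A+[H\lambda]_A\le2[\lambda(1-\lambda)]+[H\lambda].
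\]
Since $\Va(K)=\|(\Id-A)Gx\|^2\le[\lambda^2]$, it follows that
\[
 \Va(K)+K[H]_A\le[H\cdot(2+2\lambda-\lambda^2)]\le3[H].
\]
By \eqref{eq:markov} with $Q=(I+G)^{-1}$, this is the assertion.

In general, approximate $x$ by finitely valued $x_n$. Any coupling $(x_n,x_n')$ can be glued to a coupling $(x,x')$ of $\mu$ such that $(x_n,x)$ and $(x_n',x')$ both have the given joint law. Lemma~\ref{lem:basic} then allows us to pass to the limit.
\end{proof}

For a Borel map $R\colon Y\to X$, let $\mathrm{err}(R,\delta)$ be the supremum of $\|R(\At x+\eta)-x\|$ over all joint laws with $x\sim\mu$ and $\|\eta\|\le\delta$. Define
\[
 \omega(t)=\sup\{\|x-x'\|:\ (x,x')\text{ is a coupling with }\|\At(x-x')\|\le t\}.
\]
The average $(\varphi_L+A)/2$ is an iResNet with bound $(1+L)/2$. We set $R_L=\big((\varphi_L+A)/2\big)^{-1}\circ\At^*$.

\begin{theorem}\label{thm:opt}
Let $0<2\delta^2\le\|\At(x-\E x)\|^2$ and $1-L=4\delta^2/(3\,\omega(2\delta)^2)$. Then
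\[
 \tfrac12\,\omega(2\delta)\le\inf_R\mathrm{err}(R,\delta)\le\mathrm{err}(R_L,\delta)\le2.1\,\omega(2\delta).
\]
\end{theorem}

\begin{proof}
If a coupling satisfies $\|\At(x-x')\|\le2\delta$, then $\At(x+x')/2$ is an admissible measurement of both $x$ and $x'$. The triangle inequality gives the lower bound.

Mixing a coupling with the coupling $x'=x$ shows that $\omega(t)\le\omega(2\delta)\max\{1,t/(2\delta)\}$. Mixing the independent coupling in this way shows that $\omega(2\delta)\ge2\delta$. Hence $K=3\,\omega(2\delta)^2/(4\delta^2)\ge3$, and Lemma~\ref{lem:loss} gives $\Va(K)\le\frac32\omega(2\delta)^2$.

For $\hat x=R_L(\At x+\eta)$, we have
\[
 \varphi_L(\hat x)-\varphi_L(x)+A(\hat x-x)=2\At^*\eta-\tfrac1K(x-r_K(x)).
\]
Test this with $\hat x-x$ and use \eqref{eq:mono}. This gives $|\hat x-x|^2\le K|\eta|^2+|x-r_K(x)|\,|\hat x-x|$, and thus
\[
 |\hat x-x|\le|x-r_K(x)|+\sqrt K|\eta| .
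\]
The upper bound follows from $\sqrt{3/2}+\sqrt3/2<2.1$.
\end{proof}

\subsection*{Almost sure convergence}

We now show that the differences between $r_K$ and $s_K$ that exceed a fixed tolerance are controlled by the decrease of the two losses.

\begin{lemma}\label{lem:equi}
Let $\mu$ be supported in the closed unit ball, and let $\tau\in(0,1]$. There is a constant $C_\tau$, depending only on $\tau$, such that for all $K>2$,
\[
 \big\|(|r_K-s_K|-2\tau)_+\big\|^2\le C_\tau\big(\Va(K/2)-\Va(K)+\Vl(K/2)-\Vl(K)\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, we may assume that $\mu$ is finitely supported. Take $G$ and $a$ from Lemma~\ref{lem:structure}. Write $r=r_K$, $s=s_K$, $y=\At x$, and $a'=\Vl(K/2)-\Vl(K)$. Set
\[
 T=\log(1+8/\tau)>2,\qquad Q=e^{-TG},\qquad\bar x=Qx .
\]
Then $|\bar x|\le1$. Also $|s|\le1$ on the support, because $\Pi_1\circ s$ is admissible and has no larger loss.

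\emph{Step 1: $r$ is close to $\bar x$.} The function $v=(\bar x-e^{-T}x)/(1-e^{-T})$ satisfies $|v-\bar x|\le2/(e^T-1)=\tau/4$. The functions
\[
 1-\lambda-\frac{e^{-T\lambda}-e^{-T}}{1-e^{-T}}\qquad\text{and}\qquad(1-e^{-T\lambda})(1-\lambda)
\]
are bounded in modulus by $2T\,\dist(\lambda,\{0,1\})$ on $[0,\infty)$. Indeed, the first is $2T$-Lipschitz and vanishes at $0$ and $1$, and the second is at most $\min\{T\lambda,1\}|1-\lambda|$ in modulus. Therefore \eqref{eq:s3} gives
\begin{equation}\label{eq:e1}
 \|r-v\|\le(2\sqrt6\,T+1)\sqrt a,\qquad\|Qr-r\|\le(2\sqrt6\,T+1)\sqrt a .
\end{equation}
In addition,
\begin{equation}\label{eq:e2}
 K\|Qy-y\|^2\le K[1-e^{-T\lambda}]_A\le Ta .
\end{equation}

\emph{Step 2: $\bar x$ is close to a Lipschitz function of the data.} Average \eqref{eq:onesided} over two independent points with laws $Q(x_i,\cdot)$ and $Q(x_j,\cdot)$. This yields
\begin{equation}\label{eq:avg}
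 \langle(Qr)_i-(Qr)_j,\bar x_i-\bar x_j\rangle\le K|(Qy)_i-(Qy)_j|^2+h_i+h_j,
\end{equation}
where
\[
 h=K\big(Q|y|^2-|Qy|^2\big)-\big(Q\langle r,x\rangle-\langle Qr,Qx\rangle\big).
\]
The choice $i=j$ shows that $h\ge0$. By concavity, $(1-e^{-2T\lambda})(1-\lambda)\ge(1-e^{-2T})\lambda(1-\lambda)$ for all $\lambda\ge0$. Hence \eqref{eq:rH} and \eqref{eq:s1} imply $(r,(I-Q^2)x)\ge0$, and so
\begin{equation}\label{eq:e3}
 \E h=K[1-e^{-2T\lambda}]_A-(r,(I-Q^2)x)\le2Ta .
\end{equation}
Define
\[
 e=|r-v|+|Qr-r|+\sqrt K|Qy-y|+\sqrt h,\qquad\zeta=\tau/4+e .
\]
By \eqref{eq:e1}, \eqref{eq:e2}, and \eqref{eq:e3}, we have $\|e\|^2\le CT^2a$ with an absolute constant $C$.

In \eqref{eq:avg}, replace $Qr$ by $\bar x$, using $|Qr-\bar x|\le\tau/4+|r-v|+|Qr-r|$. Since $t^2\le\alpha^2+\beta t$ implies $t\le\alpha+\beta$ for $\alpha,\beta\ge0$, we obtain
\[
 |\bar x_i-\bar x_j|\le\sqrt K|y_i-y_j|+\zeta_i+\zeta_j .
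\]
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\R^n$. The last inequality shows that $(\sqrt Ky_i,\zeta_i\mathbf e_i)\mapsto\bar x_i$ is $\sqrt3$-Lipschitz on a subset of $Y\oplus\R^n$. Extend this map by the Kirszbraun--Valentine theorem, evaluate the extension at $(\sqrt Ky,0)$, and apply $\Pi_1$. The result is a $2\sqrt K$-Lipschitz function $\tilde s$ of $y$ with
\[
 |\tilde s|\le1,\qquad|\tilde s-\bar x|\le2\zeta .
\]

\emph{Step 3: comparison with $s$.} Let $d=\tilde s-s$, $\sigma=d-\Pi_\tau(d)$, and $\Theta=|\sigma|\sigma$. Then $|\sigma|\le2$, $\langle d,\Theta\rangle\ge\tau|\sigma|^2$, and
\begin{equation}\label{eq:Theta}
 |\Theta_i-\Theta_j|\le3\sqrt K\,(|\sigma_i|+|\sigma_j|)\,|y_i-y_j|\le12\sqrt K\,|y_i-y_j| .
\end{equation}
We estimate the three terms in
\[
 \tau\|\sigma\|^2\le(\tilde s-\bar x,\Theta)+(\bar x-x,\Theta)+(x-s,\Theta).
\]
The first is at most $2\,\E(\zeta|\sigma|^2)\le\frac\tau2\|\sigma\|^2+4\|e\|\|\sigma\|$.

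For the second, we use \eqref{eq:markov}, $|x-x'|\le2$, \eqref{eq:Theta}, and \eqref{eq:e2}:
\[
 (\bar x-x,\Theta)\le\E|\Theta(x)-\Theta(x')|\le6\|\sigma\|\sqrt K\,\|\At(x-x')\|\le6\sqrt{2Ta}\,\|\sigma\| .
\]

For the third, note that $s+t\Theta$ satisfies (lip) with the parameter $(1+12t)^2K$ for $t\ge0$. Thus
\[
 \Vl\big((1+12t)^2K\big)\le\|x-s-t\Theta\|^2,
\]
with equality at $t=0$. Comparing right derivatives and using \eqref{eq:short} gives $(x-s,\Theta)\le12Kb(K)\le24a'$.

Together, these bounds show that $\|\sigma\|^2$ is at most $a+a'$ times a constant depending only on $\tau$. Finally,
\[
 |r-s|\le|r-\bar x|+|\bar x-\tilde s|+|d|\le3\zeta+\tau+|\sigma|\le2\tau+3e+|\sigma| ,
\]
and \eqref{eq:s2} completes the proof.
\end{proof}

\begin{theorem}\label{thm:app}
Let $\mu$ have bounded support. For $\mu$-almost every $x^\dagger$ and every choice of minimizers $\varphi_L$,
\[
 \frac{\varphi_L(x^\dagger)-Ax^\dagger}{1-L}\to x^\dagger-m(x^\dagger)\qquad(L\to1),
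\]
and
\[
 \sup_{|z^\delta-Ax^\dagger|\le\delta}\big|\varphi_L^{-1}(z^\delta)-m(x^\dagger)\big|\to0\qquad\Big(L\to1,\ \frac{\delta}{1-L}\to0\Big).
\]
In particular, the local approximation property \eqref{eq:lap} holds almost surely if and only if $x=m$ almost surely.
\end{theorem}

\begin{proof}
The classes are invariant under $u\mapsto u(c\,\cdot)/c$ for $c>0$, so we may assume $|x|\le1$. The element $m$ is a Borel function of $\At x$, and Lipschitz functions are dense in $L^2$ of the law of $\At x$. Hence $\|s_K-m\|\to0$, and Theorem~\ref{thm:doob} gives $s_K\to m$ almost surely.

The right sides in Lemma~\ref{lem:equi} and in \eqref{eq:short} telescope along $K=2^k$. For each $\tau\in(0,1]$, therefore,
\[
 \E\sum_{k\ge2}\Big((|r_{2^k}-s_{2^k}|-2\tau)_+^2+\sup_{2^k\le K\le2^{k+1}}|r_K-r_{2^k}|^2\Big)<\infty .
\]
Letting $\tau\to0$ along a sequence shows that $r_K\to m$ almost surely. By \eqref{eq:res}, this is the first assertion. Since $|s_K|\le1$, the same bound shows that $\sup_{K\ge4}|r_K|$ is integrable.

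Let $\mu_z$ be a regular conditional law of $x$ given $Ax=z$, and let $m_z$ be its mean. For almost every $z$, it is concentrated on $\supp(\mu)\cap A^{-1}(\{z\})$, and dominated convergence gives
\[
 \rho_K=\int|r_K-m_z|\,\mathrm d\mu_z\to0 .
\]
Let $\hat x=\varphi_L^{-1}(z)$. For every $x'$ with $Ax'=z$, the relations \eqref{eq:mono} and \eqref{eq:res} yield $\langle r_K(x')-\hat x,\hat x-x'\rangle\ge0$. Integration with respect to $\mu_z$ gives
\[
 |\hat x-m_z|^2\le\rho_K\big(|\hat x-m_z|+2\big).
\]
Thus $\varphi_L^{-1}(z)\to m_z$. By \eqref{eq:mono}, noise of size $\delta$ changes the reconstruction by at most $\delta/(1-L)$.
\end{proof}

\begin{remark}
The limit is in general a nonlinear function of the data. Approximation training therefore uses more than the first two moments of the prior, contrary to the conjecture in \cite[Sections~3 and~6]{A2}. For example, let $A=\mathrm{diag}(1,0)$ and $q(t)=(3t^2-1)/2$. The densities $1/4$ and $(1+q(x_1)x_2)/4$ on $[-1,1]^2$ have the same first and second moments. Their conditional means are $(x_1,0)$ and $(x_1,q(x_1)/3)$.
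\end{remark}

\section{Reconstruction training}\label{sec:rec}

For reconstruction training, no bound on the support is needed.

\begin{theorem}\label{thm:rec}
Let $\mu$ be any prior with a finite second moment.
\begin{itemize}
\item[(i)] For $\mu$-almost every $x^\dagger$ and every choice of minimizers $\psi_L$,
\[
 \sup_{|z^\delta-Ax^\dagger|\le\delta}|\psi_L(z^\delta)-m(x^\dagger)|\to0\qquad\Big(L\to1,\ \frac\delta{1-L}\to0\Big).
\]
\item[(ii)] Let $\psi_n^*$ minimize $\|\psi(Ax+\eta_n)-x\|$ over $\Psi_{L_n}$, where $\|\eta_n\|\le\delta_n$ and $\eta_n$ may depend on $x$. Assume that $L_n\to1$ and $\sum_n\delta_n/(1-L_n)<\infty$. Then, for $\mu$-almost every $x^\dagger$,
\[
 \sup_{|z-Ax^\dagger|\le\delta_n}|\psi_n^*(z)-m(x^\dagger)|\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:doob} and \eqref{eq:mono}, it suffices to show that $\|\psi_L(Ax)-m\|\to0$. As in the proof of that theorem, we may assume $x=m$. Given $\epsilon>0$, choose a Lipschitz map $S$ with $\|S(\At x)-x\|\le\epsilon$. Every coupling then satisfies
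\[
 \|x-x'\|^2\le2\,\Lip(S)^2\|\At(x-x')\|^2+8\epsilon^2 .
\]
Lemma~\ref{lem:loss} gives $\Va(K)\le12\epsilon^2$ for large $K$. Since $\varphi_L^{-1}\in\Psi_L$, we conclude from \eqref{eq:mono} that
\[
 \|\psi_L(Ax)-x\|\le\|\varphi_L^{-1}(Ax)-x\|\le\frac{\|\varphi_L(x)-Ax\|}{1-L}\le\sqrt{12}\,\epsilon
\]
for $L$ close to one.

(ii) Put $\kappa_n=\delta_n/(1-L_n)$. For $\psi\in\Psi_{L_n}$, the losses $\|\psi(Ax+\eta_n)-x\|$ and $\|\psi(Ax)-x\|$ differ by at most $\kappa_n$. Hence
\[
 \|\psi_n^*(Ax)-x\|\le\|\psi_{L_n}(Ax)-x\|+2\kappa_n .
\]
Moreover, $\|\psi_{L_n}(Ax)-x\|\le\|x\|$, because $\Id\in\Psi_{L_n}$. By \eqref{eq:proj},
\[
 \|\psi_n^*(Ax)-\psi_{L_n}(Ax)\|^2\le4\kappa_n\|x\|+4\kappa_n^2 .
\]
The right side is summable, so the difference tends to zero almost surely. Now apply (i) and \eqref{eq:mono}.
\end{proof}

\begin{remark}\label{rem:sum}
For general priors and noise laws, summability in (ii) cannot be replaced by $\delta_n/(1-L_n)\to0$. This is true even in finite dimensions and for independent centered noise.
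\end{remark}

\begin{proof}
Let $X=\R^6\times\R$ and $A(a,b)=(a,0)$. Let $\mu$ give mass $1/2$ to the point $(0,12)$ and be uniform on $[1,2]^6\times\{0\}$ otherwise. Then $m=x$. Put $K=1/(1-L^2)$ and $q=K^{-5/2}$, and fix $t\in[1,2]^6$. Let the noise equal $\pm(t,0)$ with probability $q/2$ each, and zero otherwise. Its level satisfies $\delta^2\le24q$, so $\delta/(1-L)\le10K^{-1/4}$.

Define $h(a)=\big(12-\sqrt{K-1}\,\dist(a,\{0,t,-t\})\big)_+$. The map $(a,0)\mapsto(a,h(a))$ satisfies \eqref{eq:psi}, so it extends to a member of $\Psi_L$. Its squared loss is at most $24q+O(K^{-3})\le25q$ for large $K$, uniformly in $t$.

The event $x=(0,12)$, $\eta=(t,0)$ has probability $q/4$. Hence the last coordinate of any minimizer is at least $2$ at $(t,0)$. It is therefore at least $1$ within distance $1/(2K)$ of this point. For each large integer $K$ in turn, let $t$ run through a finite $1/(2K)$-net of $[1,2]^6$. The resulting sequence of networks has error at least $1$ infinitely often at every point of $[1,2]^6\times\{0\}$.
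\end{proof}

\subsection*{The unconstrained conditional mean}

The route to convergence suggested in \cite[Remark~4.2]{A2} starts from the convergence of the conditional mean estimator at exact data. For Gaussian white noise of level $\delta$, this estimator is
\[
 \hat\psi_\delta(y)=\frac{\int x\,\exp\big(-|\At x-y|^2/(2\delta^2)\big)\,\mathrm d\mu(x)}{\int\exp\big(-|\At x-y|^2/(2\delta^2)\big)\,\mathrm d\mu(x)},\qquad y\in Y .
\]
In infinite dimensions, this first step can fail almost everywhere.

\begin{theorem}\label{thm:cm}
Let $X$ be infinite-dimensional, and let $\At$ be compact and injective. There are a prior $\mu$ on the closed unit ball and a sequence $\delta_k\to0$ such that
\[
 \liminf_{k\to\infty}|\hat\psi_{\delta_k}(\At x^\dagger)-x^\dagger|>0\qquad\text{for $\mu$-almost every }x^\dagger .
\]
\end{theorem}

\begin{proof}
For $k\ge1$, let $p_k=2^{-k}$ and $N_k=p_k^{-4}$, and define $t_k>1$ by $e^{-t_k^2/2}=p_k^2$. Let $\iota_1,\iota_2,\dots$ be independent, where $\iota_k$ equals $0$ with probability $p_k$ and is otherwise uniform on $\{1,\dots,N_k\}$. Let $\pi_k>0$ be the smallest probability of a value of $(\iota_1,\dots,\iota_k)$.

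We use an orthonormal basis of singular vectors of $\At$; their images are orthogonal. At stage $k$, take $N_k$ unused basis vectors. Rescale them to vectors $\xi_{k,i}$ with $|\At\xi_{k,i}|=t_k\delta_k$, and put $\xi_{k,0}=0$. Here $\delta_k>0$ is chosen so small that $|\xi_{k,i}|\le2^{-k}$ and, for $k\ge2$,
\[
 \delta_k\le\delta_{k-1}/2,\qquad\exp\big(-\delta_{k-1}^2/(2\delta_k^2)\big)\le p_k\pi_{k-1}.
\]
Then take an unused basis vector $c_k$ with $|\At c_k|\le\delta_k$. Let $\mu$ be the law of
\[
 x=\sum_k(\xi_{k,\iota_k}+\alpha_kc_k),\qquad\alpha_k=\mathbf 1_{\{\iota_k=0\}}\,2^{-\#\{j\le k:\ \iota_j=0\}} .
\]
Since $\sum_k\alpha_k^2\le1/3$, orthogonality gives $|x|\le1$.

By the Borel--Cantelli lemma, almost every $x^\dagger$ has an index sequence $\iota^\dagger$ with a finite number $n$ of zeros. Fix such an $x^\dagger$, and let $k\ge2$ exceed the position of its last zero. Consider the posterior for the data $\At x^\dagger$ at level $\delta_k$.

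The coordinates $c_j$ with $j\ge k$ contribute a factor in $[e^{-1},1]$ to the likelihood. Omitting this factor changes posterior probabilities by at most a factor $e$. After the omission, $(\iota_j)_{j<k}$, $\iota_k$, and $(\iota_j)_{j>k}$ are independent under the posterior.

A wrong value of $(\iota_j)_{j<k}$ changes the data by at least $\delta_{k-1}$. By the choice of $\delta_k$, the wrong values have total probability at most $p_k$. For $\iota_k$, the value $0$ has unnormalized weight $p_ke^{-t_k^2/2}=p_k^3$. All other values together have weight at most $1/N_k+e^{-t_k^2}=2p_k^4$. So $\iota_k\ne0$ has probability at most $2p_k$.

Under the true posterior, therefore, $\alpha_k=2^{-n-1}$ with probability at least $1-3ep_k$. Since $\alpha_k\ge0$ and $\langle x^\dagger,c_k\rangle=0$, we obtain
\[
 \langle\hat\psi_{\delta_k}(\At x^\dagger)-x^\dagger,c_k\rangle\ge2^{-n-1}(1-3ep_k).\qedhere
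\]
\end{proof}

For this same prior, Theorems~\ref{thm:app} and~\ref{thm:rec}(i) show that both trained iResNets converge to $x^\dagger$ almost surely.

\section{Discussion and outlook}\label{sec:disc}

Least squares training under the iResNet constraint behaves much like a martingale in the parameter $L$. The multipliers of the constraint replace conditional expectations, and the decrease of the training loss pays for the resulting errors. This turns an averaged training objective into the pointwise convergence required by regularization theory. For bounded priors whose solutions are determined by the data, it also removes the need to assume the local approximation property. Theorem~\ref{thm:cm} shows that this behavior is not inherited from the Bayesian estimator that reconstruction training approximates.

Several questions remain open. We have not proved Theorem~\ref{thm:app} for general unbounded priors. If $\sum_k\Va(2^k)<\infty$, then Lemma~\ref{lem:path} alone gives \eqref{eq:lap} almost surely, and Lemma~\ref{lem:loss} provides a way to check this condition. Whether a finite second moment suffices is unknown to us. We also do not know whether summability in Theorem~\ref{thm:rec}(ii) can be dropped for Gaussian training noise; Remark~\ref{rem:sum} uses a different noise law.

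Finally, all results concern the expected loss and the full class of single-block iResNets. Their extension to finite samples, fixed architectures, and concatenations of blocks requires further work. For concatenations, the convexity used throughout this paper is no longer available.

\end{document}
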